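# On the φ-mixing assumption in the functional CLT for slowly mixing triangular arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [H] a functional CLT was obtained for $\rho$-mixing arrays whose variance $\sigma_n^2$ may diverge arbitrarily slowly. Its maximal moment hypothesis was verified there by assuming that $\phi_n(m_n)<\frac12-\varepsilon$ at one lag $m_n$. We determine how close to $1$ this coefficient may be. Consider centered arrays bounded by $1$, with rows of arbitrary finite length, such that $\phi_n(m_n)\le 1-\varepsilon_n$ and $\rho(k)\le r(k)$ for $k\ge2$. Here $\varepsilon_n\le\frac12$, and $r(k)=o(1/\ln k)$ decreases at most exponentially fast. If $\sum_j r(2^j)<\infty$, then the functional CLT holds for all such arrays if and only if $m_n+\ln(1/\varepsilon_n)=o(\sigma_n)$. If $\sum_j r(2^j)=\infty$, then it holds for all of them if and only if $m_n+\ln(1/\varepsilon_n)=o(\varepsilon_n\sigma_n)$. When these conditions fail we construct arrays which violate the usual CLT. For slower rates $r(k)\to0$ the second condition remains necessary, and it is sufficient up to an arbitrarily small power of $\varepsilon_n$.

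## 1. Introduction

Let $\{\xi_{j,n}:1\le j\le N_n\}$ be a centered triangular array. Put $S_{k,n}=\sum_{j\le k}\xi_{j,n}$, $S_n=S_{N_n,n}$ and $\sigma_n^2=\operatorname{Var}(S_n)$, and assume that $\sigma_n\to\infty$. The array obeys the central limit theorem (CLT) if $S_n/\sigma_n$ is asymptotically standard normal. It obeys the functional CLT if
$$W_n(t)=\sigma_n^{-1}S_{v_n(t),n},\qquad v_n(t)=\min\{k\ge1:\operatorname{Var}(S_{k,n})\ge t\sigma_n^2\},\qquad t\in[0,1],$$
converges in distribution to a standard Brownian motion.

For $\rho$-mixing arrays the CLT is due to Utev [U], and its functional form to Merlevède, Peligrad and Utev [MPU1]. Both results assume the Lindeberg condition, Ibragimov's rate $\sum_j\rho(2^j)<\infty$, and
$$\sum_j\operatorname{Var}(\xi_{j,n})=O(\sigma_n^2).\tag{1.1}$$
Hafouta [H] replaced (1.1) by a maximal moment hypothesis. He verified it by means of [MPU2, Theorem 6.17], assuming that
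$$\phi_n(m_n)<\tfrac12-\varepsilon\tag{1.2}$$
at some lag $m_n$. For example, [H, Corollary 1.2(i)] gives the functional CLT when $|\xi_{j,n}|\le K_n$, (1.2) holds, $\sum_j\rho([e^{j/\ln j}])<\infty$ and $K_nm_n=o((\ln\ln\sigma_n)^{1/2-\delta})$. The same inequality is used in later work on convergence rates [H2, WH].

We ask how far (1.2) can be weakened. Call $r:\mathbb N\to(0,1]$ a *rate* if it is nonincreasing, $r(1)=1$, $r(k)\to0$, and $r(k)\ge e^{-c_0k}$ for some $c_0>0$. Fix a rate $r$ and sequences $m_n\in\mathbb N$, $\varepsilon_n\in(0,\frac12]$ and $0<\sigma_n\to\infty$. Let $\mathfrak A$ be the class of all centered arrays, with rows of arbitrary finite length, such that
$$|\xi_{j,n}|\le1,\qquad \operatorname{Var}(S_n)=\sigma_n^2,\qquad \rho(\cdot)\le r(\cdot),\qquad \phi_n(m_n)\le1-\varepsilon_n .$$
Set
$$\lambda_n=m_n+\ln\frac1{\varepsilon_n},\qquad 
w_n=\begin{cases}\lambda_n&\text{if }\sum_jr(2^j)<\infty,\\ \lambda_n/\varepsilon_n&\text{if }\sum_jr(2^j)=\infty.\end{cases}\tag{1.3}$$

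**1.1. Theorem.** *Suppose that $r(k)=o(1/\ln k)$, which is automatic when $\sum_jr(2^j)<\infty$. Then the following are equivalent:*

*(a) every array in $\mathfrak A$ obeys the functional CLT;*

*(b) every array in $\mathfrak A$ obeys the CLT;*

*(c) $w_n=o(\sigma_n)$.*

For summands bounded by $K_n$, condition (c) becomes $K_nw_n=o(\sigma_n)$. In particular, the theorem contains [H, Corollary 1.2(i)]. On the scale of rates considered in [H, Remark 2.3(4)] it takes the following form.

**1.2. Corollary.** *Let $r(k)\asymp(\ln k)^{-1}(\ln\ln k)^{-s}$ for some $s>0$, and let $m_n$ be bounded. Then the functional CLT holds throughout $\mathfrak A$ if and only if*

*(i) $\varepsilon_n=e^{-o(\sigma_n)}$, when $s>1$;*

*(ii) $\varepsilon_n\sigma_n/\ln\sigma_n\to\infty$, when $s\le1$.*

The admissible size of $1-\phi_n$ therefore jumps from exponentially small to polynomially small exactly at Ibragimov's rate. The critical power does not change again at slower rates.

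**1.3. Theorem.** *Let $r$ be any rate with $\sum_jr(2^j)=\infty$. If the CLT or the functional CLT holds throughout $\mathfrak A$, then $\lambda_n/\varepsilon_n=o(\sigma_n)$. If $m_n\varepsilon_n^{-1-\theta}=o(\sigma_n)$ for some $\theta>0$, then both hold throughout $\mathfrak A$.*

For rates which are not $o(1/\ln k)$, we do not know the exact condition between these two.

The classical result of this kind is Dobrushin's theorem on Markov chains with a degenerating ergodicity coefficient [D, SV], whose sharpness is shown by the Bernstein–Dobrushin example. Peligrad [P2] and Veretennikov and Nurieva [VN] weakened its hypotheses, still for Markov chains. Without the Markov property, Utev [U] proved a CLT which does not need (1.1), but it needs $\phi$-mixing coefficients that tend to zero. Bradley [B1, B2] showed that Ibragimov's rate is sharp for stationary sequences with finite variance. His examples are necessarily unbounded [I], whereas ours are bounded. The classical tail inequalities for $\phi$-mixing sums [IT, P1] are suited to a fixed bound on $\phi$. What is new here is the optimal dependence on $1-\phi$, and its relation to the $\rho$-mixing rate.

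### 1.1. Outline of the proofs: quiet blocks, tents and clusters

As in [H], we cut a row into blocks according to the variance. We then continue cutting until, on each block, the partial sums oscillate by more than $C\lambda_n$ with probability at most $\varepsilon_n/20$. We call such blocks *quiet*. The main point is that a block of bounded variance, however long, splits into at most $\varepsilon_n^{-C}$ quiet ones. The mixing rate determines the cost of merging these blocks again.

The examples have two ingredients. A rare run of $2\ell$ ones is hidden among more frequent patterns whose sum is zero. This is compatible with exponential $\rho$-mixing, and it produces jumps of size $\lambda_n$. When $\sum_jr(2^j)=\infty$, about $1/\varepsilon_n$ such runs can also be tied together by gaps spread over many scales. This produces jumps of size $\lambda_n/\varepsilon_n$.

## 2. Preliminaries and main results

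For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\operatorname{corr}(f,g)|$ over $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$, and let
$$\phi(\mathcal A,\mathcal B)=\sup\{|\mathbb P(B|A)-\mathbb P(B)|:A\in\mathcal A,\ B\in\mathcal B,\ \mathbb P(A)>0\}.$$
For a finite sequence $(\xi_j)$, the coefficients $\rho(k)$ and $\phi(k)$ are the suprema over $s$ of these quantities, with $\mathcal A=\sigma(\xi_j:j\le s)$ and $\mathcal B=\sigma(\xi_j:j\ge s+k)$. For an array, $\phi_n$ refers to the $n$-th row, and $\rho(k)$ is the supremum over all rows.

We impose no relation between $N_n$ and $\sigma_n$, and our examples have long rows. The convention $N_n=n$ of [H] is recovered by repeating rows and appending zeros, which only reindexes the parameters.

### 2.1. Maximal moment inequalities

Let $\xi_1,\dots,\xi_N$ have partial sums $S_0=0,S_1,\dots,S_N$. A *block* is an integer interval $I=[a,b]\subset[0,N]$. Consecutive blocks share an endpoint. Write
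$$d(I)=\max_{s,t\in I}\|S_t-S_s\|_2,\qquad \operatorname{osc}I=\max_{s,t\in I}|S_t-S_s|.$$

**2.1. Theorem.** *Let the $\xi_j$ be centered with $|\xi_j|\le1$. Suppose that $\rho\le r$ for a rate $r$, and that $\phi(m)\le1-\varepsilon$ with $0<\varepsilon\le\frac12$. Put $\lambda=m+\ln(1/\varepsilon)$. Then for every $p\ge2$ and every block $I$,*
$$\|\operatorname{osc}I\|_p\le C\,(d(I)+w)\tag{2.1}$$
*in each of the following cases:*

*(i) $\sum_jr(2^j)<\infty$ and $w=\lambda$;*

*(ii) $r(k)=o(1/\ln k)$ and $w=\lambda/\varepsilon$;*

*(iii) $r$ is arbitrary and $w=m\varepsilon^{-1-\theta}$, where $\theta>0$.*

*The constant $C$ depends only on $r$ and $p$, and in (iii) also on $\theta$.*

### 2.2. Lower bounds

**2.2. Theorem.** *Let $r$ be any rate, and suppose that $\limsup_n w_n/\sigma_n>0$, with $w_n$ as in (1.3). Then $\mathfrak A$ contains an array such that*
$$\limsup_{n\to\infty}\ \sup_{x\in\mathbb R}\mathbb P(S_n=x)>0 .$$
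*In particular, this array does not obey the CLT.*

Theorems 1.1 and 1.3 are deduced from these two results in Section 4.3.

## 3. Quiet blocks

We work under the hypotheses of Theorem 2.1, with an arbitrary rate $r$. In this section $C$ denotes constants depending only on $r$.

Let $\mathcal F_t=\sigma(\xi_j:j\le t)$ and $\mathcal G_t=\sigma(\xi_j:j>t)$. We use three immediate consequences of the hypotheses. If $s<t$, $A\in\mathcal F_s$ and $B\in\mathcal G_t$, then
$$\mathbb P(A\cap B)\le\mathbb P(A)\mathbb P(B)+r(t-s)\sqrt{\mathbb P(A)\mathbb P(B)}.\tag{3.1}$$
If $t\in I=[a,b]$ and $k\ge1$, then
$$\|\mathbb E[S_b-S_t|\mathcal F_t]\|_2\le k+r(k)d(I).\tag{3.2}$$
If $B\in\mathcal G_{t+m}$ and $\mathbb P(B)\le\varepsilon/2$, then
$$\mathbb P(B|\mathcal F_t)\le1-\varepsilon/2 .\tag{3.3}$$

Fix $k_0$ with $r(k_0)\le\frac1{16}$, and set
$$D=16k_0,\qquad y_0=2D+(k_0+1)\lceil\log_2(4/\varepsilon)\rceil,\qquad \Lambda=2(y_0+2m+1).$$
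Then $\Lambda\le C\lambda$. A block $J$ is called *quiet* if $\mathbb P(\operatorname{osc}J>\Lambda)\le\varepsilon/20$.

**3.1. Proposition.** *Every block $I$ is the root of a binary tree of blocks with the following properties.*

1. *Every node which is not a leaf is the union of its two children, which are consecutive blocks.*
2. *The leaves are quiet.*
3. *The height $h$ of the tree is at most $C\ln((2+d(I))/\varepsilon)$.*
4. *Every node $J$ at depth $j$ satisfies $d(J)\le D+2^{1-j/6}d(I)$.*

The proof needs three lemmas. The first two use martingale approximation in the manner of Gordin [G].

**3.2. Lemma.** *If $d(I)\ge D$, then $I$ is a union of at most $33$ consecutive blocks $J$ with $d(J)\le d(I)/2$.*

*Proof.* Let $I=[a,b]$, $d=d(I)$ and $M_t=\mathbb E[S_b-S_a|\mathcal F_t]$. By (3.2), $\|S_t-S_a-M_t\|_2\le d/8$.

The nondecreasing function $\lfloor16\|M_t\|_2^2/d^2\rfloor$ takes at most $17$ values on $I$. On each of its level sets we have $\|M_t-M_s\|_2\le d/4$, and hence $\|S_t-S_s\|_2\le d/2$. The level sets are joined by at most $16$ blocks of length one. ∎

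Cutting alone cannot reduce $d$ below the size of a single summand. The next lemma goes further by averaging.

**3.3. Lemma.** *There is an integer $L=L(r)$ with the following property. Let $t_1<\dots<t_q$ belong to $I$, where $q\ge2L^j$. Then there are $i<q$, a convex combination $Z^-$ of $S_{t_1},\dots,S_{t_i}$, and a convex combination $Z^+$ of $S_{t_{i+1}},\dots,S_{t_q}$, such that*
$$\|Z^+-Z^-\|_2\le2^{-j}d(I).$$

*Proof.* Call $V_1,\dots,V_n$ a *chain* if each $V_i$ is a convex combination of $\{S_t:t\in T_i\}$, where $T_1<\dots<T_n$ are nonempty subsets of $\{t_1,\dots,t_q\}$. Its diameter is $\Delta=\max_{i,i'}\|V_i-V_{i'}\|_2$.

Choose $\ell$ with $\ell^{-1}(1+2\sum_{k<\ell}r(k))\le\frac1{64}$, and let $L=16\ell$. We show that a chain of length $n=Ln'$ yields a chain of length $n'$ and diameter at most $\Delta/2$. Applying this $j$ times to the first $2L^j$ of the $S_{t_i}$ proves the lemma.

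Put $\mathcal H_i=\mathcal F_{\max T_i}$ and
$$M_i=\mathbb E[V_n-V_1|\mathcal H_i],\qquad g_i=\mathbb E[V_n-V_i|\mathcal H_i].$$
Then $V_i-V_1=M_i-g_i$ and $\|g_i\|_2\le\Delta$. For $i<i'$ the centered variable $V_n-V_{i'}$ is $\mathcal G_{\min T_{i'}}$-measurable, and $\min T_{i'}-\max T_i\ge i'-i$. Hence
$$|\mathbb E[g_ig_{i'}]|=|\mathbb E[g_i(V_n-V_{i'})]|\le r(i'-i)\Delta^2 .$$
It follows that an average of $\ell$ consecutive $g_i$ has $L^2$ norm at most $\Delta/8$.

Divide the indices into $16$ stretches of length $\ell n'$. The martingale $(M_i)$ satisfies $\|M_n\|_2\le\Delta$. So on one of the stretches, $\|M_i-M_{i'}\|_2\le\Delta/4$ for all $i,i'$. Average the $V_i$ of that stretch in consecutive groups of $\ell$. The resulting chain has diameter at most $\Delta/4+2\Delta/8=\Delta/2$. ∎

**3.4. Lemma.** *Let $J=[a,b]\subset I$, where $d(I)\le D$. Let $Z^-$ be a convex combination of $\{S_t:t\in I,\ t\le a\}$ and $Z^+$ a convex combination of $\{S_t:t\in I,\ t\ge b\}$. If $\|Z^+-Z^-\|_2\le\varepsilon/7$, then $J$ is quiet.*

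*Proof.* We may assume that $b-a>\Lambda$. For $t\in J$ let $g_t^\pm=S_t-Z^\pm$. Then $g_t^-$ is $\mathcal F_t$-measurable and $g_t^+$ is $\mathcal G_t$-measurable. They differ by at most $1$ outside the event $E=\{|Z^+-Z^-|>1\}$, and $\mathbb P(E)\le\varepsilon^2/49$.

Let $F(y)=\max_{t\in J}\max_\pm\mathbb P(|g_t^\pm|>y)$. Chebyshev's inequality gives $F(2D)\le\frac14$. Every $t\in J$ lies in some $[s,s+k_0]\subset J$. Outside $E$, if $|g_t^+|$ or $|g_t^-|$ exceeds $y+k_0+1$, then both $|g_s^-|$ and $|g_{s+k_0}^+|$ exceed $y$. By (3.1), for $y\ge2D$,
$$F(y+k_0+1)\le F(y)^2+\tfrac1{16}F(y)+\mathbb P(E)\le\tfrac12F(y)+\mathbb P(E).$$
Iterating, we get $F(y_0)\le\varepsilon/4+2\mathbb P(E)\le\varepsilon/2$.

Let $\tau$ be the first $t\in[a,b-m]$ with $|g_t^-|>y_0+m+1$. If $\tau=t$ and $|g_{t+m}^+|\le y_0$, then $E$ occurs. So (3.3) gives
$$\tfrac\varepsilon2\,\mathbb P(\tau\text{ exists})\le\mathbb P(E),$$
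and $\tau$ exists with probability at most $2\varepsilon/49\le\varepsilon/20$. If it does not exist, then $|g_t^-|\le y_0+2m+1$ on all of $J$, and so $\operatorname{osc}J\le\Lambda$. ∎

*Proof of Proposition 3.1.* Apply Lemma 3.2 repeatedly to every block with $d>D$. Each application can be arranged in at most six levels of binary splitting. This gives property 4, and after $C\ln(2+d(I))$ levels all the blocks have $d\le D$.

Let $[a,b]$ be one of them. Put $t_1=a$, and let $t_{i+1}$ be the first $t\le b$ for which $[t_i,t]$ is not quiet, as long as there is one. Let $j$ be the least integer with $2^{-j}D\le\varepsilon/7$. If this procedure produced $2L^j$ points, then Lemmas 3.3 and 3.4 would show that some $[t_i,t_{i+1}]$ is quiet, a contradiction.

The blocks $[t_i,t_{i+1}-1]$ and $[t_{i+1}-1,t_{i+1}]$ are quiet, and so is the final block. Thus $[a,b]$ is a union of at most $4L^j\le\varepsilon^{-C}$ consecutive quiet blocks. Separating them takes at most $C\ln(1/\varepsilon)$ further levels. ∎

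We use the tree as follows. Let $1\le\gamma\le2^{1/12}$ and $k\ge1$. Suppose that a function $\nu\ge0$ on the nodes is at most $v$ on the leaves, and that
$$\nu(J)\le\gamma\max(\nu(J_1),\nu(J_2))+A\,(d(J)+k)\tag{3.4}$$
whenever $J$ has children $J_1,J_2$. Following the maximizing branch and using property 4, we obtain
$$\nu(I)\le\gamma^h(v+CAhk)+CA\,d(I).\tag{3.5}$$

Finally, the Hoffmann-Jørgensen argument for $\phi$-mixing sums (cf. [P1]) applies on quiet blocks.

**3.5. Lemma.** *If $[a,b]$ is quiet and $t\in[a,b]$, then for every integer $j\ge0$,*
$$\mathbb P\big(\operatorname{osc}[t,b]>j(\Lambda+m+1)\,\big|\,\mathcal F_t\big)\le(1-\varepsilon/2)^j .$$

*Proof.* Let $\tau\le b$ be the first time with $\operatorname{osc}[t,\tau]>\Lambda+m$. If it exists, then $t+m\le b$ and $\operatorname{osc}[t+m,b]>\Lambda$. By (3.3), this has conditional probability at most $1-\varepsilon/2$. Since $\operatorname{osc}[t,\tau]\le\Lambda+m+1$, the claim follows by induction on $j$, conditioning at time $\tau$. ∎

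## 4. Proofs of the maximal inequalities and the functional CLTs

### 4.1. Proof of Theorem 2.1 (i) and (ii)

We first extend (3.1) to random times, by dyadic decompositions of Rademacher–Menshov type. Let $\tau$ and $\tau'$ be random times, possibly undefined, such that $\{\tau=s\}\in\mathcal F_s$ and $\{\tau'=t\}\in\mathcal G_t$ for all $s,t$. Let $P$ and $P'$ be the probabilities that they exist.

**4.1. Lemma.** *The inequality*
$$\mathbb P(\tau,\tau'\text{ exist and }\tau+k\le\tau')\le PP'+\beta\sqrt{PP'}\tag{4.1}$$
*holds in each of the following cases:*

*(a) $k\ge2^{i+1}$ and $\beta\ge2\sum_{j\ge i}r(2^j)$, for some integer $i\ge0$;*

*(b) $\tau$ takes at most $q$ values and $\beta\ge r(k)\lceil\log_2(q+1)\rceil$.*

*Proof.* We cover the relevant pairs $(s,t)$ by disjoint rectangles $U\times V$, and apply (3.1) to the events $\{\tau\in U\}$ and $\{\tau'\in V\}$. The product terms sum to at most $PP'$. Call a family of rectangles a *layer* if its sides $U$ are pairwise disjoint and so are its sides $V$. By the Cauchy–Schwarz inequality, the square roots in one layer sum to at most $\sqrt{PP'}$.

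(a) Given $t-s\ge k$, take the largest $j$ with $\lfloor t/2^j\rfloor-\lfloor s/2^j\rfloor\ge2$. Then $j\ge i$, and the difference is $2$ or $3$. Assign to $(s,t)$ the dyadic square of side $2^j$ which contains it. Distinct assigned squares are disjoint. Those of side $2^j$ form two layers, and their sides are at distance at least $2^j$.

(b) Let $s_1<\dots<s_q$ be the possible values of $\tau$. Put $V_j=[s_j+k,s_{j+1}+k)$, with $s_{q+1}=\infty$. We must cover $\bigcup_{i\le j}\{s_i\}\times V_j$. Group the pairs $(i,j)$ according to the highest binary digit in which $i-1$ and $j$ differ, and according to their common digits above it. Each group gives a rectangle whose sides are at distance at least $k$. There is one layer for each digit. ∎

Fix $p$ and $I$, and let $\beta=3^{-p-2}$. Constants may now depend on $p$. Take the tree of Proposition 3.1, and choose a set $\mathcal T\subset I$ and numbers $k,u$ as follows.

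* In case (i), let $\mathcal T=I$ and $u=0$, and let $k$ be a constant for which Lemma 4.1(a) applies.
* In case (ii), let $\mathcal T$ be the set of endpoints of the leaves, so that $|\mathcal T|\le2^h+1$. With $x=d(I)+\lambda/\varepsilon$ we have $h+2\le C\ln x$. Take $k=\lceil C'\sqrt x\rceil$ and $u=C'\lambda/\varepsilon$. Since $r(k)\ln k\to0$, we have $r(k)(h+2)\le\beta$ if the constant $C'$ is large enough.

In both cases (4.1) holds whenever $\tau$ takes its values in $\mathcal T$, and
$$\Lambda+(h+1)k+u\le C(d(I)+w).\tag{4.2}$$
For $t\in I$, let $t^+$ be the first point of $\mathcal T$ at or after $t$. Then
$$\mathbb P(\operatorname{osc}[t,t^+]>u\,|\,\mathcal F_t)\le\beta .\tag{4.3}$$
This is trivial in case (i). In case (ii) it follows from Lemma 3.5 if $C'$ is large enough.

*Step 1: a bound on a quantile.* For a node $J=[a,b]$, let $M(J)=\max_{t\in J\cap\mathcal T}|S_t-S_a|$. Let $Q(J)$ be the least $y\ge0$ with $\mathbb P(M(J)>y)\le0.05$. On the leaves, $Q\le\Lambda$. Writing $y=Q(J)$ and $d=d(J)$, we claim that
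$$\mathbb P(M(J)>y+20d+2k)\le0.02 .\tag{4.4}$$

Let $E=\{|S_b-S_a|>10d\}$, so that $\mathbb P(E)\le0.01$. Let $\tau$ be the first $t\in J\cap\mathcal T$ with $|S_t-S_a|>y+20d+2k$. Let $\tau'$ be the last $t\in J$ such that $t-k\in J\cap\mathcal T$ and $|S_t-S_b|>y+10d+k$.

Clearly $P\le0.05$. Outside $E$, the existence of $\tau'$ implies that $|S_{\tau'-k}-S_a|>y$, and so $P'\le0.06$. Outside $E$, the existence of $\tau$ implies that $|S_\tau-S_b|>y+10d+2k$, which forces $\tau+k\le b$ and $\tau+k\le\tau'$. Hence (4.1) gives
$$P\le0.01+0.05\cdot0.06+0.06\,\beta\le0.02,$$
which is (4.4).

If $J$ has children $J_1=[a,c]$ and $J_2=[c,b]$, then $M(J)\le\max(M(J_1),M(J_2))+|S_c-S_a|$. Apply (4.4) to both children, and Chebyshev's inequality to $S_c-S_a$. Since $0.02+0.02+0.01=0.05$, we get
$$Q(J)\le\max(Q(J_1),Q(J_2))+30d(J)+2k .$$
By (3.5) with $\gamma=1$ and by (4.2), we conclude that $Q(I)\le C(d(I)+w)$.

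*Step 2: moments.* Write $I=[a,b]$ and $G(y)=\mathbb P(\operatorname{osc}I>y)$. Stopping at the first $t$ with $|S_t-S_a|>Q(I)+u$ and using (4.3), we find that
$$G(2Q(I)+2u)\le\frac{0.05}{1-\beta}\le0.1 .$$

Now let $\tau$ be the first $t$ with $\operatorname{osc}[a,t]>y$, and let $\tau'$ be the last $t$ with $\operatorname{osc}[t,b]>y$. Each exists with probability $G(y)$, and $\operatorname{osc}[a,\tau]\le y+1$. If $\operatorname{osc}I>2y+u+k+1$, then either $\operatorname{osc}[\tau,\tau^+]>u$ or $\tau^++k\le\tau'$. By (4.3), and by (4.1) applied to $\tau^+$ and $\tau'$,
$$G(2y+u+k+1)\le G(y)\,(G(y)+2\beta).$$

Put $Y=2Q(I)+2u+k+1$ and $G_j=G(3^jY)$. Then $G_0\le0.1$ and $G_{j+1}\le G_j(G_j+2\beta)$. This gives first $G_j\le3^{-j}$, and then $G_{j+1}\le3^{-p-1}G_j$ for $j\ge p+2$. Hence $\sum_j3^{jp}G_j\le C$, and
$$\|\operatorname{osc}I\|_p\le CY\le C(d(I)+w).\qquad∎$$

### 4.2. Proof of Theorem 2.1 (iii)

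Sum the variables of $I$ in consecutive groups of $m$, the last of which may be shorter, and divide by $m$. The new sequence is bounded by $1$, and it satisfies $\rho\le r$ and $\phi(2)\le1-\varepsilon$. Restricting the partial sums to the ends of the groups changes $\operatorname{osc}I$ by at most $2m$. So we may assume that $m=2$. We may also take $p\ge24$ as large as we wish.

We recall Ibragimov's doubling argument [I]. Let $X$ be $\mathcal F_t$-measurable and let $Y$ be $\mathcal G_{t+k}$-measurable. Let $x$ be the larger of their $L^p$ norms, and $z$ the larger of their $L^2$ norms. Hölder's inequality gives
$$\mathbb E|X+Y|^p\le2x^p+C_px^{p-2}\|XY\|_{p/2}.$$
The mixing condition, together with interpolation between $L^2$ and $L^p$, gives
$$\mathbb E|XY|^{p/2}\le\big((z/x)^{2p/(p-2)}+r(k)\big)x^p .$$
Thus $\mathbb E|X+Y|^p\le3x^p$ when $r(k)$ and $z/x$ are small enough in terms of $p$. Since always $\|X+Y\|_p\le2x$, there are constants $k$ and $A$ such that
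$$\|X+Y\|_p\le3^{1/p}x+Az .$$

For $J=[a,b]$ put
$$e(J)=\max_{s,t\in J}\|S_t-S_s\|_p,\qquad \mu(J)=\Big\|\max_{t\in J}|S_t-S_a|\Big\|_p .$$
Let $J$ have children $J_1,J_2$. Discarding at most $k$ summands after their common endpoint, we get
$$e(J)\le3^{1/p}\max_ie(J_i)+A\,d(J)+k .$$
We also have $\mu(J)\le2^{1/p}\max_i\mu(J_i)+e(J_1)$. Therefore
$$\nu=\max\big(\mu,\ e/(3^{1/p}-2^{1/p})\big)$$
satisfies (3.4) with $\gamma=3^{1/p}\le2^{1/12}$ and a larger constant $A$. By Lemma 3.5, $\nu\le C\lambda/\varepsilon$ on the leaves.

The constant in the bound on $h$ does not depend on $p$. Given $\delta\in(0,1)$, we can therefore choose $p$ so large that (3.5) yields
$$\nu(I)\le C\big(d(I)+(2+d(I))^\delta\varepsilon^{-1-\delta}\big)\le C\big(d(I)+\varepsilon^{-(1+\delta)/(1-\delta)}\big).$$
The last step is Young's inequality. It remains to take $\delta$ small. ∎

### 4.3. Proof of Theorems 1.1 and 1.3

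We follow the method of asymptotically independent increments [Bi, §19]. Take an array in $\mathfrak A$, and let $M_{k,n}=\mathbb E[S_n|\mathcal F_k]$ and $d_n=d([0,N_n])$. By (3.2), for every $k$,
$$\max_t\|S_{t,n}-M_{t,n}\|_2\le k+r(k)d_n,\qquad d_n\le\sigma_n+2k+2r(k)d_n .$$
Hence $d_n=O(\sigma_n)$, and the maximum on the left is $o(\sigma_n)$.

The norm $\|S_{k,n}\|_2$ changes by at most $1$ at each step. So both $S_{v_n(t),n}$ and $M_{v_n(t),n}$ have variance $(t+o(1))\sigma_n^2$. By the orthogonality of martingale increments, for $s<t$,
$$d([v_n(s),v_n(t)])\le(\sqrt{t-s}+o(1))\sigma_n,\qquad \|S_n-S_{v_n(1),n}\|_2=o(\sigma_n).\tag{4.5}$$
In particular, the functional CLT implies the CLT. The necessity statements in Theorems 1.1 and 1.3 therefore follow from Theorem 2.2.

Under the sufficient condition of either theorem, (2.1) holds in the $n$-th row with $p=4$ and $w=o(\sigma_n)$. By (4.5),
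$$\limsup_{n\to\infty}\ \mathbb E\sup_{s\le t'\le t}|W_n(t')-W_n(s)|^4\le C(t-s)^2 .$$
Summing over a partition of $[0,1]$ into short intervals shows that $(W_n)$ is tight and that its limits are continuous.

By uniform integrability, every limit is centered and has variance $t$ at time $t$. Its increments are independent. Indeed, deleting $k$ summands between successive increments does not affect the limit, and after this deletion their joint characteristic function factorizes up to $O(r(k))$. A continuous process with these properties is a standard Brownian motion. ∎

## 5. Proof of the lower bounds

We use two facts about maximal correlation. The first is the Csáki–Fischer theorem [B3, Theorem 6.1]: if the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$ are independent, then
$$\rho\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)=\sup_i\rho(\mathcal A_i,\mathcal B_i).$$
The second follows from the Cauchy–Schwarz inequality. If $f$ and $g$ vanish outside an event of probability $p_0\le\frac12$, then
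$$|\operatorname{corr}(f,g)|\le2\Big(\frac{\mathbb E|fg|}{\|f\|_2\|g\|_2}+p_0\Big).\tag{5.1}$$

### 5.1. Tents

Since $r(k)\ge e^{-c_0k}$, we can fix $z\in(0,\frac1{16}]$ such that $8z^{k/8}\le r(k)/4$ for all $k\ge2$.

Let $\ell\ge1$, and let $c,h$ be integers with $h\ge1$ and $0\le c-h<c+h\le2\ell$. The *tent* with center $c$, height $h$ and sign $\pm$ is the vector in $\{-1,0,1\}^{2\ell}$ which equals $\pm1$ on $(c-h,c]$, equals $\mp1$ on $(c,c+h]$, and vanishes elsewhere.

Let $U$ be a random vector which equals each tent of height $h$ with probability $z^{2\ell+h}$, and equals $0$ otherwise. Then $\mathbb P(U\ne0)\le8\ell z^{2\ell+1}\le z^\ell$. The coordinates of $U$ always sum to zero, and every possible value of $U$ has probability at least
$$p_*=z^{3\ell}.$$

**5.1. Lemma.** *The sequence of coordinates of $U$ satisfies $\rho(k)\le8z^{k/8}$ for $k\ge2$.*

*Proof.* Let $f$ depend on the coordinates $j\le s$ and $g$ on the coordinates $j>t$, where $t-s=k-1$ and $1\le s<t<2\ell$. Subtracting constants, we may assume that both vanish at the zero vector. Put $i=\lceil(t-s)/2\rceil$, so that $k/4\le i\le\ell$.

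The product $fg$ vanishes unless $U$ is a tent with $c-h<s$ and $c+h>t$. Every such tent belongs to one of the sets
$$\Omega_1=\{c-h<s,\ c\ge s+i\},\qquad \Omega_2=\{c+h>t,\ c\le t-i\}.$$
The first $s$ coordinates of a tent in $\Omega_1$ determine its sign and its left end $c-h$. These coordinates are shared by the tent with the same sign and left end and with center $s$, which is $z^{-(c-s)}$ times as likely. Hence the conditional probability of $\Omega_1$, given the first $s$ coordinates, is at most $\sum_{j\ge i}z^j\le2z^i$. It follows that $\|f\mathbb I_{\Omega_1}\|_2^2\le2z^i\|f\|_2^2$.

Symmetrically, $\|g\mathbb I_{\Omega_2}\|_2^2\le2z^i\|g\|_2^2$. So $\mathbb E|fg|\le3z^{i/2}\|f\|_2\|g\|_2$, and (5.1) bounds the correlation by $8z^{i/2}$. ∎

### 5.2. Clusters

**5.2. Lemma.** *Let $q\in\mathbb N$ and $\kappa>0$, and let $r':\mathbb N\to(0,1]$ be nonincreasing. If $q>1$, assume that $\sum_kr'(k)/k=\infty$. Then there are $T\in\mathbb N$ and a random set $X\subset\{1,\dots,T\}$ whose indicators $\eta_i=\mathbb I(i\in X)$ have the following properties.*

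1. *$\rho(k)\le r'(k)$ for all $k\ge1$.*
2. *$\mathbb P(\eta_i=1\,|\,\eta_j,\ j<i)\le\kappa$ and $\mathbb P(\eta_i=1\,|\,\eta_j,\ j>i)\le\kappa$.*
3. *$\mathbb P(H_i\,|\,\eta_j,\ j\le i)\ge\min(\frac1q,\frac12)$, where $H_i=\{\eta_j=0\text{ for all }j>i\}$.*
4. *$p_0:=\mathbb P(X\ne\emptyset)$ lies in $(0,\frac12]$, and $\mathbb E|X|^2\ge p_0q^2/6$.*

*Proof.* If $q=1$, take $T=1$ and $p_0$ small. Let $q>1$, and fix $\delta>0$ with $q\delta\le\kappa$ and $\pi q^4\delta\le\frac14$.

Since $\sum_xr'(qx)/x=\infty$, there is a probability distribution $\chi$ on some $\{1,\dots,B\}$ with
$$\chi(x)\le\delta\,r'(qx)/x .$$
If $l$ positive numbers have sum $x$, then one of them is at least $x/l$. So for $l\le q$ the convolution powers satisfy
$$\chi^{*l}(x)\le l\max_{x'\ge x/l}\chi(x')\le q^2\delta\,r'(x)/x .\tag{5.2}$$

Let $T=2qB$. For $A=\{x_1<\dots<x_i\}\subset\{1,\dots,T\}$ with $1\le i\le q$, put
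$$\Gamma(A)=\prod_{j<i}\chi(x_{j+1}-x_j),\qquad \mathbb P(X=A)=\omega\,\Gamma(A).$$
Put $\Gamma(A)=0$ if $|A|>q$, and give the remaining mass to $X=\emptyset$. We choose $\omega>0$ so small that $p_0\le\min(\kappa/2,\ r'(T)/4)$. For $1\le i\le q$ we have $\omega T/2\le\mathbb P(|X|=i)\le\omega T$, which gives property 4.

For a nonempty set $A\subset[1,i]$, summing over its continuations gives
$$\omega\Gamma(A)=\mathbb P(X=A)\le\mathbb P(X\cap[1,i]=A)\le q\,\omega\Gamma(A).$$
This proves property 3 when the past is nonempty. Since $\Gamma(A\cup\{i+1\})\le\delta\Gamma(A)$, it also proves the first half of property 2 in that case. When the past is empty, both follow from the bound on $p_0$. The second half of property 2 follows by reflection.

To prove property 1, let $f$ be a function of $X\cap[1,s]$ and $g$ a function of $X\cap[s+k,T]$, both vanishing at $\emptyset$. For $y\le s$ and $y'\ge s+k$ put
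$$F(y)=\sum_{\max A=y}\Gamma(A)|f(A)|,\qquad G(y')=\sum_{\min A=y'}\Gamma(A)|g(A)| .$$
The weights in each sum total at most $q$. The Cauchy–Schwarz inequality therefore gives
$$\omega\sum_yF(y)^2\le q\|f\|_2^2,\qquad \omega\sum_{y'}G(y')^2\le q\|g\|_2^2 .$$
Decompose according to the last point $y\le s$ and the first point $y'\ge s+k$ of $X$. By (5.2) and Hilbert's inequality,
$$\begin{aligned}
\mathbb E|fg|&\le\omega\sum_{y,y'}F(y)G(y')\sum_{l=1}^q\chi^{*l}(y'-y)\\
&\le q^3\delta\,r'(k)\,\omega\sum_{y,y'}\frac{F(y)G(y')}{y'-y}\le\pi q^4\delta\,r'(k)\|f\|_2\|g\|_2 .
\end{aligned}$$
Now (5.1) gives property 1. ∎

### 5.3. Hiding the clusters among the tents

Fix $\ell$ and $q$, where $q=1$ unless $\sum_jr(2^j)=\infty$. Apply Lemma 5.2 with
$$r'(k)=\tfrac14r(4\ell k),\qquad \kappa=\tfrac12p_*\zeta^2,\qquad\text{where }\zeta=\tfrac1{12}r(2\ell).$$
Let $U_1,\dots,U_T$ be independent copies of $U$, independent of $X$. Put $Y_i=\mathbf 1=(1,\dots,1)$ if $\eta_i=1$, and $Y_i=U_i$ otherwise. Concatenate $Y_1,\dots,Y_T$ into a sequence $Y$ of length $2\ell T$. Its sum is $2\ell|X|$.

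The first half of $\mathbf 1$ is the first half of a tent, and the second half of $\mathbf 1$ is the second half of another tent. This is used in both of the next lemmas.

**5.3. Lemma.** *The sequence $Y$ satisfies $\rho(k)\le r(k)$ for all $k$.*

*Proof.* Since $r(1)=1$, let $k\ge2$. Suppose that the past ends in $Y_i$ and the future begins in $Y_{i'}$, where $i'>i$. Then $k\le4\ell(i'-i)$, and the Csáki–Fischer theorem bounds the correlation by $r'(i'-i)\le r(k)$.

Otherwise the past contains the coordinates $j\le s$ of some $Y_i$ and the future contains its coordinates $j>t$, where $t-s=k-1$. Let $f$ and $g$ be functions of the past and the future, centered and of $L^2$ norm one. Let $f'$ and $g'$ be obtained from them by replacing $Y_i$ with $U_i$. They agree with $f$ and $g$ outside $E=\{\eta_i=1\}$.

By property 2, $\|f'\mathbb I_E\|_2^2\le\kappa\|f'\|_2^2$. Hence $\|f'\|_2^2\le2$ and $\|f'\mathbb I_E\|_2\le\zeta$. The same bounds hold for $g'$. By Lemma 5.1 and the Csáki–Fischer theorem,
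$$|\operatorname{corr}(f',g')|\le\max\big(r'(2),\,r(k)/4\big)=r(k)/4 .$$

Either $s\le\ell$ or $t\ge\ell$. The two cases are symmetric, so assume that $s\le\ell$. Let $f''$ be obtained from $f$ by replacing $Y_i$ with $\mathbf 1$. With probability at least $p_*$, independently of $Y_1,\dots,Y_{i-1}$, the first $s$ coordinates of $U_i$ are ones. Therefore $p_*\|f''\|_2^2\le\|f'\|_2^2$, and
$$\|f\mathbb I_E\|_2^2=\|f''\mathbb I_E\|_2^2\le2\kappa/p_*=\zeta^2 .$$
It follows that $|\mathbb Ef'|\le2\zeta$ and $|\mathbb E[fg]-\mathbb E[f'g']|\le(1+\sqrt2)\zeta$. Since $k\le2\ell$, we conclude that
$$|\mathbb E[fg]|\le r(k)/2+6\zeta\le r(k).\qquad∎$$

**5.4. Lemma.** *The sequence $Y$ satisfies*
$$1-\phi(2\ell)\ge\min\Big(\frac1q,\frac12\Big),\qquad 1-\phi(1)\ge\min\Big(\frac1{4q},\frac{p_*}2\Big).$$

*Proof.* Let $A$ be an atom of the past, which ends at coordinate $s$ of $Y_i$. We must bound from below the mass common to the law of the future and to its conditional law given $A$. Given $H_i$, the vectors $(Y_j)_{j>i}$ have the law of $(U_j)_{j>i}$, independently of $Y_1,\dots,Y_i$.

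At lag $2\ell$ the future involves only $(Y_j)_{j>i}$. The common mass is then at least $\min(\mathbb P(H_i|A),\mathbb P(H_i))$, and property 3 gives the first bound.

At lag $1$, let $V$ consist of the coordinates $j>s$ of $Y_i$. Let $\mathcal V$ be the set of possible values of the same coordinates of $U_i$. If $s\ge\ell$, then always $V\in\mathcal V$. If $s<\ell$, then $V\notin\mathcal V$ requires $\eta_i=1$, and Bayes' formula gives
$$\mathbb P(\eta_i=1|A)\le\frac{\kappa}{(1-\kappa)p_*}\le\frac12 .$$
In both cases property 3 yields $\mathbb P(V\in\mathcal V,\ H_i\,|\,A)\ge1/(4q)$.

For each $v\in\mathcal V$ we also have $\mathbb P(V=v,\ H_i)\ge p_*\,\mathbb P(X=\emptyset)\ge p_*/2$. So the common mass is at least
$$\sum_{v\in\mathcal V}\min\big(\mathbb P(V=v,\ H_i\,|\,A),\ p_*/2\big)\ge\min\big(1/(4q),\ p_*/2\big).\qquad∎$$

### 5.4. Proof of Theorem 2.2

Restrict to an infinite set of indices $n$ on which $w_n/\sigma_n$ is bounded away from zero. On this set $\lambda_n\to\infty$, because $w_n\le\lambda_ne^{\lambda_n}$. For large $n$ in the set, choose $\ell$ and $q$ as follows.

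* If $m_n\ge\lambda_n/2$, take $\ell=\lfloor m_n/2\rfloor$ and $q=\lfloor1/\varepsilon_n\rfloor$.
* Otherwise take the largest $\ell$ with $z^{3\ell}\ge2\varepsilon_n$, and $q=\lfloor1/(4\varepsilon_n)\rfloor$.

If $\sum_jr(2^j)<\infty$, replace $q$ by $1$ in both cases. By Lemmas 5.3 and 5.4, the sequence $Y$ satisfies $\rho\le r$ and $\phi(m_n)\le1-\varepsilon_n$. Moreover, $\ell q\ge c\sigma_n$ for some $c>0$ which does not depend on $n$.

Let $R=12/c^2$, and concatenate $b=\lceil R/p_0\rceil$ independent copies of $Y$. At most one copy meets both the past and the future, so the bounds on $\rho$ and $\phi$ are preserved. By property 4, the total sum has variance
$$4\ell^2b\operatorname{Var}|X|\ge4\ell^2b(1-p_0)\,\mathbb E|X|^2\ge R\ell^2q^2/3\ge4\sigma_n^2 .$$
Center the variables, and multiply them by the constant which makes this variance equal to $\sigma_n^2$. That constant is at most $\frac12$, so the resulting variables are bounded by $1$. They form the $n$-th row.

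For all the remaining $n$, use independent symmetric variables which are bounded by $1$ and have total variance $\sigma_n^2$. The array so obtained belongs to $\mathfrak A$.

In each of the rows built from $Y$, the sum $S_n$ takes one fixed value whenever all $b$ copies of $X$ are empty. This event has probability $(1-p_0)^b\ge e^{-2R-1}$, which does not depend on $n$. ∎

**5.5. Remark.** The same examples apply to the $\alpha$-mixing setting of [H, Corollary 2.12]. The sequence $Y$ agrees with $(U_1,\dots,U_T)$ outside an event of probability $p_0$. Hence $\alpha(k)\le8z^{k/8}+3p_0$ for $k\ge2$, and $\alpha(k)=0$ for $k\ge2\ell T$. Since $\omega$ is chosen after $T$, we may require that $p_0\le z^{2\ell T}$. Applying the construction with any rate for which $\sum_jr(2^j)=\infty$, we see that $\lambda_n/\varepsilon_n=o(\sigma_n)$ is necessary for the CLT to hold for all exponentially $\alpha$-mixing arrays bounded by $1$ with the given $m_n$, $\varepsilon_n$ and $\sigma_n$.
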